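# Minimax rates for grouped multiplex networks without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks observed on a common node set often come in groups, such as patients and controls. The GroupMultiNeSS model of Kagan et al. (2025) splits each expected adjacency matrix into shared, group and individual low-rank components. Its recovery theorem requires an accurate initializer and eigenvalues well above the noise level. We remove both requirements, and sharpen the error bounds, with a new polynomial-time estimator for the Gaussian model. With $n$ nodes, $m$ layers per group and overlap $\mu$ among the individual latent spaces, the group components are estimated at the rate
$$\sigma\sqrt n\,\Bigl(m^{-1/2}+\mu^{1/2}m^{-1/4}+\frac{\mu}{\log n}\Bigr).$$
We prove that this rate is minimax when the latent dimensions may reach $\log n$. Thus weak individual components create an error floor that polynomially many layers cannot remove. We also obtain necessary and sufficient conditions for the oracle rates, including for fixed latent dimension.

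## 1 Introduction

Multiplex networks record several sets of edges on the same nodes, for example one brain connectivity network per subject. Low-rank models for such data borrow strength through structure that the layers have in common. This may be an invariant subspace (Arroyo et al., 2021), or a block of latent coordinates as in MultiNeSS (MacDonald et al., 2022). Kagan et al. (2025) added a block shared only within a group of layers. Their main theorem bounds the error of one pass of a proximal gradient algorithm under Gaussian noise. It assumes a good initializer, and that all nonzero eigenvalues have order $n^\tau$ for some $\tau>1/2$.

Related theory also relies on strong signals. For a single group, Tian et al. (2024) obtain near-oracle rates with general edge distributions and no near-orthogonality, assuming fixed ranks and eigenvalues of order $n$. Yang and Ma (2025) and Song et al. (2026) give minimax results for a shared subspace in the presence of individual ones, when each matrix's signal is above its noise level. Individual structure, however, may well be too weak to detect in any one layer. It cannot then be estimated and subtracted, yet it may be far larger than the noise left after averaging the layers.

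Here we determine what such components cost. Our upper bound (Theorem 4.1) needs no lower bound on any eigenvalue, no condition number and no initializer. It also replaces the square roots of the cosines in the bounds of Kagan et al. (2025) by first powers or better. Our lower bound (Theorem 4.2) shows that the two terms beyond the oracle rate are unavoidable.

Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 The grouped multiplex model

There are $K\ge2$ groups of sizes $m_k$. Put $M=\sum_km_k$ and $m=\min_km_k$. We observe
$$A_{k\ell}=S+Q_k+R_{k\ell}+E_{k\ell},\qquad k\le K,\quad \ell\le m_k .$$
All matrices are symmetric and $n\times n$. The components $S,Q_k,R_{k\ell}$ are fixed and may be indefinite. The entries of the $E_{k\ell}$ on and above the diagonal are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known.

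We write $\|\cdot\|$ for the operator norm and $P_Z$ for the projector onto $\operatorname{col}(Z)$. The map $\mathcal T_\rho$ soft-thresholds eigenvalues at $\rho$. Real and imaginary parts are taken entrywise. A bar denotes an average over layers, within a group ($\bar A_k$) or overall ($\bar A$).

A *standard noise matrix* $W$ is symmetric with independent $\mathcal N(0,1/n)$ entries on and above the diagonal. We call $\Theta+\varsigma W$ an observation of $\Theta$ *at level* $\varsigma$. A number $\kappa\ge2$ is fixed throughout, and constants $c,C$ depend at most on $\kappa$.

### 2.1 Separation of the latent spaces

We measure overlap by the norm of an average projector, following Shi and Al Kontar (2024). Let $c_0>0$ be a small absolute constant.

**Assumption 1.** For some $\mu\in[1/m,c_0]$ and every $k$,
$$\Bigl\|\frac1{m_k}\sum_\ell P_{R_{k\ell}}\Bigr\|\le\mu .$$
In addition, one of the following holds.

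- (a) *Many groups.* For some $\nu\in[\max_km_k/M,\,c_0]$, we have $\|\sum_k(m_k/M)P_{Q_k}\|\le\nu$.
- (b) *Few groups.* We have $K\le\kappa$, and the concatenation of orthonormal bases of $\operatorname{col}(S)$, $\operatorname{col}(Q_1)$ and $\operatorname{col}(Q_2)$ has full column rank and smallest singular value at least $1/\kappa$. In this case set $\nu=1$.

Case (a) does not restrict angles between components of different types. Overlaps are controlled by pairwise cosines, since for probability weights $w_j$ and projectors $P_j=U_jU_j^\top$,
$$\Bigl\|\sum_jw_jP_j\Bigr\|\le\max_jw_j+\max_{j\ne j'}\|U_j^\top U_{j'}\|. \tag{1}$$
To see this, note that the left side is the norm of the block matrix $(\sqrt{w_jw_{j'}}\,U_j^\top U_{j'})$, and bound its diagonal and off-diagonal parts separately.

## 3 Fitting the model

### 3.1 Estimating an average of low-rank components

Both stages of the fit use one routine. Its input consists of independent observations $Y_j$ of $F+R_j+D_j$ and probability weights $w_j$. The $R_j$ have low rank and overlap at most $\mu$, and the $D_j$ are perturbations with $\|D_j\|\le b$. The routine estimates $\sum_jw_jR_j$ without estimating any single $R_j$.

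Given a pilot $F_0$, the average of $t^{-1}\sin\{t(F-F_0+R_j)\}$ is approximately $F-F_0$. Its bias from the $R_j$ is at most about $\mu/t$, whatever their eigenvalues. We estimate this average without bias by adding imaginary noise. The variance grows exponentially in $t$, so we use a large $t$ only on a small subspace that carries most of the bias.

The imaginary noise device is due to Stefanski (1989) and Novick and Stefanski (2002). Fourier methods are used for a contaminated scalar mean by Kotekal and Gao (2024). Diakonikolas et al. (2025) reserve a costly estimator of a vector mean for a small subspace.

We also use Gaussian sample splitting (see Nemirovski, 2000). An observation at level $\varsigma$ yields independent observations at levels $a_1\varsigma,a_2\varsigma,\dots$ whenever $\sum_ia_i^{-2}\le1$. To produce them, add to each entry a centered Gaussian vector with covariance $(\varsigma^2/n)\{\operatorname{diag}(a_i^2)-\mathbf 1\mathbf 1^\top\}\succeq0$.

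Fix integers $1\le r\le n$ and $J\ge1$, and a small absolute constant $c_1\le1/(4e)$. For data at level one, put
$$h=\max_j\sqrt{w_j},\qquad L=\log\frac{en}r,\qquad \eta=\sqrt{\mu h}+\frac\mu L+\sqrt\mu\,b,\qquad t=\frac{c_1\mu}\eta. \tag{2}$$

**One update.** The input is a pilot $F_0$ and two independent level-one copies $\{Y_j\}$ and $\{Y_j^\circ\}$. Draw independent standard noise matrices $W_j'$, and set
$$U_\omega=\sum_jw_j\exp\{\mathrm i\omega(Y_j-F_0)-\omega W_j'\},\qquad T_\omega=\omega^{-1}\operatorname{Im}U_\omega .$$
Form $U_1^\circ$ in the same way from $\{Y_j^\circ\}$ and fresh noise. Let $\Pi$ project onto the eigenvectors of $H=I-\operatorname{Re}U_1^\circ$ with the $r$ largest eigenvalues. Return
$$F_1=\begin{cases}F_0+T_t,&t\le1,\\ F_0+T_1+\Pi(T_t-T_1)\Pi,&t>1.\end{cases}$$

**Algorithm 1.** For data at level one, proceed as follows.

1. Split each $Y_j$ into independent copies $Y_j^{(a)},Y_j^{\circ(a)}$ at level $2^a$, for $a=1,\dots,J$. Set $F^{(J+1)}=0$.
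2. For $a=J,\dots,1$, divide these copies and the pilot $F^{(a+1)}$ by $2^a$. Perform one update with the parameters (2), and multiply the result by $2^a$ to get $F^{(a)}$.
3. Return $\hat B=\sum_jw_jY_j^{(1)}-F^{(1)}$.

For data at level $\varsigma$, first divide the $Y_j$ and $b$ by $\varsigma$, and multiply the output by $\varsigma$.

No initializer is needed, because zero is an accurate pilot at a high enough noise level.

**Proposition 3.1.** *Let the $Y_j$ be independent observations of fixed matrices $F+R_j+D_j$ at level $\varsigma$. Suppose that*
$$\operatorname{rank}R_j\le d,\quad \Bigl\|\sum_jw_jP_{R_j}\Bigr\|\le\mu\le c_0,\quad \|D_j\|\le b,\quad \|F\|+b\le2^Jh\varsigma,\quad r\ge n\wedge\frac dh .$$
*Then, with probability at least $1-CJe^{-r}$,*
$$\Bigl\|\hat B-\sum_jw_jR_j\Bigr\|\le C\Bigl\{\varsigma\Bigl(\sqrt{\mu h}+\frac\mu L\Bigr)+\sqrt\mu\,b\Bigr\}.$$

The bound contains no term $\varsigma h$ from the averaged noise. This allows the output to be reused at the next level of the hierarchy.

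### 3.2 The two-stage procedure

Define
$$\psi_L(p,x)=p^{-1/2}+x^{1/2}p^{-1/4}+\frac xL,\qquad \bar\mu=\mu+\frac\nu{\sqrt m},\qquad \chi=\sqrt{\mu(\mu+\nu)}\;m^{-1/4}.$$
The target rates are
$$\varepsilon_R=1,\qquad \varepsilon_Q=\varepsilon_{S+Q}=\psi_L(m,\mu),\qquad \varepsilon_S=\psi_L(M,\bar\mu)+\chi. \tag{3}$$
Let $\beta=\varepsilon_Q-m^{-1/2}$. Choose a large constant $C'$, and then a large constant $C''$.

**Algorithm 2.** Divide the data by $\sigma\sqrt n$. Split each $A_{k\ell}$ into independent copies $A'_{k\ell},A''_{k\ell}$ at level $\sqrt2$.

*Stage I.* In each group, apply Algorithm 1 to $\{A'_{k\ell}\}_\ell$ with equal weights, overlap $\mu$ and $b=0$. Call the output $\hat B_k$. Estimate $S+Q_k$ by $\tilde F_k=\bar A_k-\hat B_k$, and set $\tilde R_{k\ell}=A_{k\ell}-\tilde F_k$.

*Stage II, case (a).* Apply Algorithm 1 twice more.

- Obtain $\hat B_R$ from the $M$ matrices $A''_{k\ell}-\bar A'_k+\hat B_k$, with equal weights, overlap $\mu$ and $b=C'\varepsilon_Q$.
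- Obtain $\hat B_Q$ from the $K$ matrices $\bar A''_k-\hat B_k$, after adding noise to bring each to level $\sqrt{2/m}$. Use weights $m_k/M$, overlap $\nu$ and $b=C'\beta$.

Set $\tilde S=\bar A-\hat B_R-\hat B_Q$.

*Stage II, case (b).* Let $\tilde S$ be the symmetric part of
$$2\operatorname{Re}\bigl\{\tilde F_1(\tilde F_1+\tilde F_2-\mathrm iC'\varepsilon_QI)^{-1}\tilde F_2\bigr\}.$$
This regularizes the parallel sum of Anderson and Duffin (1969).

*Output.* Set $\tilde Q_k=\tilde F_k-\tilde S$. For each target $Z$ with preliminary estimate $\tilde Z$, return $\hat Z=\sigma\sqrt n\,\mathcal T_{C''\varepsilon_Z}(\tilde Z)$.

The cost is $O(MJ)$ matrix exponentials and eigendecompositions.

## 4 Consistency results and lower bounds

The first part of our remaining assumption is the balance condition of Kagan et al. (2025).

**Assumption 2.** We have $m_k\le\kappa m$ and $K\le\kappa m$. All components have rank at most $d$. For some $\Lambda\ge1$, we have $\|S\|,\|Q_k\|\le\Lambda\sigma\sqrt n$.

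The bound $\Lambda$ only sets the number of rounds, $J=\lceil\log_2(C\Lambda M)\rceil$. It does not enter the error rates.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Take any integer $r$ with $n\wedge d\sqrt M\le r\le n$, and let $L=\log(en/r)$. With probability at least $1-CMJe^{-r}$, Algorithm 2 satisfies*
$$\|\hat Z-Z\|\le C\sigma\sqrt n\,\varepsilon_Z,\qquad \|\hat Z-Z\|_F\le C\sigma\sqrt{n\operatorname{rank}(Z)}\;\varepsilon_Z$$
*for all $Z\in\{S,Q_k,S+Q_k,R_{k\ell}\}$, with the rates (3). On the same event, $\hat Z$ has no more positive eigenvalues than $Z$, and no more negative ones. In particular, $\hat Z$ is positive semidefinite whenever $Z$ is.*

**Remark 1 (Comparison).** Let $s_u$ be the largest cosine between individual spaces in the same group, and $s_w$ the largest between group spaces. By (1) we may take $\mu=1/m+s_u$ and, in case (a), $\nu=\max_km_k/M+s_w$. Even the crude choice $r=n$, for which $L=1$, gives the last column below. The middle column is the best that Theorem 4.1 of Kagan et al. (2025) can give, whatever the initializers.

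| Rate | Kagan et al. (2025) | Theorem 4.1 with $r=n$ |
|---|---|---|
| $\varepsilon_Q$ (worst group) | $m^{-1/2}+\sqrt{s_u}+n^{1/4-\tau/2}$ | $m^{-1/2}+s_u$ |
| $\varepsilon_S$ | $M^{-1/2}+\sqrt{s_u}+\sqrt{s_w/m}+n^{1/4-\tau/2}$ | $M^{-1/2}+s_u+s_w/\sqrt m$ |

Their theorem also allows overlaps above $c_0$. In that range its corresponding bound is at least of the order of the assumed initialization error.

For the lower bound, define
$$L_*=\min_{N\in\mathbb N,\ 1\le N\le d/2}N\,n^{3/(2N)},$$
with $L_*=\infty$ if $d=1$. If $d\ge\log n$, then $L_*\asymp\log n$.

**Theorem 4.2.** *Suppose $d\sqrt M\le n$ and $n\ge C$. For each $Z\in\{S,Q_1,R_{11}\}$,*
$$\inf_{\hat Z}\ \sup\ \mathbb P\bigl(\|\hat Z-Z\|\ge c\sigma\sqrt n\,\varepsilon_Z^*\bigr)\ge\frac13,$$
*where $\varepsilon_R^*=1$, $\varepsilon_Q^*=\psi_{L_*}(m,\mu)$ and $\varepsilon_S^*=\psi_{L_*}(M,\bar\mu)$. The supremum is over components satisfying Assumption 2 and either fixed case of Assumption 1. It may be restricted to $\operatorname{rank}Z\le1$.*

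The last sentence makes the bound applicable in Frobenius norm when the target has bounded rank. In the two corollaries, $n\to\infty$ and $\log\Lambda\le n$.

**Corollary 4.1 (Minimax rates).** *Suppose $d\ge\log n$ and $d\sqrt M\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1)$. The minimax operator norm rate for $Q_k$ is*
$$\sigma\sqrt n\Bigl(m^{-1/2}+\mu^{1/2}m^{-1/4}+\frac\mu{\log n}\Bigr).$$
*The minimax rate for $S$ is*
$$\sigma\sqrt n\Bigl(M^{-1/2}+\bar\mu^{1/2}M^{-1/4}+\frac{\bar\mu}{\log n}\Bigr)$$
*if $\mu\lesssim M^{-1/2}$ or $\mu+\nu\lesssim K^{-1/2}$, and hence always for bounded $K$. In the remaining cases this rate for $S$ is correct within a factor $\log n$.*

The group components therefore have three regimes. The oracle rate holds while $m\lesssim\mu^{-2}$. The error then decays as $m^{-1/4}$ until $m\asymp\mu^{-2}\log^4n$. Within the range of the corollary, further layers do not improve its order.

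**Corollary 4.2 (Oracle rate conditions).** *Suppose $d\ge1$ and $d\sqrt M\le n$. The rate $\sigma\sqrt{n/m}$ is attainable for $Q_k$ if and only if $\mu\lesssim m^{-1/2}$. The rate $\sigma\sqrt{n/M}$ is attainable for $S$ if and only if $\mu\lesssim M^{-1/2}$ and $\nu\lesssim K^{-1/2}$.*

In terms of cosines, $s_u\lesssim M^{-1/2}$ and $s_w\lesssim K^{-1/2}$ suffice. Corollary 4.1 of Kagan et al. (2025) requires $s_u\lesssim n^{1/2-\tau}\lesssim1/m$ and $s_w\lesssim1/K$, besides the eigenvalue and initializer conditions.

Finally, the floor is lower when the ranks are small.

**Proposition 4.1.** *Suppose Assumptions 1(b) and 2 hold, with $d\vee M\le n^{1/4}$. There is an estimator that satisfies the bounds of Theorem 4.1 with $L=n^{1/(88d)}$, with probability at least $1-CdMJe^{-\sqrt n}$.*

We make no claim about its running time. For fixed $d$ and $M\le n^{1/(22d)}$, it shows that the minimax rate for $S$ and $Q_k$ in case (b) is $\sigma\sqrt n(M^{-1/2}+\mu^{1/2}M^{-1/4})$. For fixed $d\ge2$ we have $L_*\le dn^{3/(d-1)}$. The third terms of the upper and lower bounds are then both of the form $\mu n^{-\Theta(1/d)}$.

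## 5 Discussion

Shared and group structure can be recovered without any lower bound on signal strength, and the cost of weak components is governed by the overlaps. Theorem 4.2 also shows that oracle rates at constant overlap, such as those of Tian et al. (2024), cannot survive the removal of the eigenvalue condition.

Our guarantees concern a new estimator, not the nuclear norm estimator of Kagan et al. (2025). They use Gaussian noise, the exact value of $\sigma$, and upper bounds on the overlaps. We have not optimized $c_0$ or studied the method numerically. We do not know whether the term $\chi$ is needed, or the exact exponent of the floor for fixed rank. The lower bounds use components of both signs, so purely assortative models may admit better rates.

## References

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. and Vogelstein, J. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

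Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Kagan, A., MacDonald, P. W., Levina, E. and Zhu, J. (2025). Latent space models for grouped multiplex networks. arXiv:2511.11086.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

MacDonald, P. W., Levina, E. and Zhu, J. (2022). Latent space models for multiplex networks with shared structure. *Biometrika* 109.

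Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* 23.

Shi, N. and Al Kontar, R. (2024). Personalized PCA: decoupling shared and unique features. *J. Mach. Learn. Res.* 25.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

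Tian, Y., Sun, J. and He, Y. (2024). Efficient analysis of latent spaces in heterogeneous networks. arXiv:2412.02151.

Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## A Proofs

We take $\sigma\sqrt n=1$ and use two standard facts. First, a standard noise matrix has $\mathbb E\|W\|\le C$. Gaussian concentration then gives, for $u\ge0$,
$$\mathbb Ee^{u\|W\|}\le e^{Cu+u^2/n},\qquad \mathbb P(\|W\|>C)\le e^{-n}. \tag{4}$$
Second, for a standard Gaussian vector $g$, a smooth real function $f$ and $q\ge2$,
$$\|f(g)-\mathbb Ef(g)\|_{L^q}\le C\sqrt q\,\bigl\||\nabla f(g)|\bigr\|_{L^q} \tag{5}$$
(Pisier, 1986, Theorem 2.2).

### A.1 Section 3 proofs (Estimation)

Constants in this subsection are absolute. Consider one update with a fixed pilot $F_0$ and data $Y_j=F+R_j+D_j+W_j$. Assume the conditions of Proposition 3.1 on $R_j$, $D_j$ and $r$, and also $\sum_jw_jD_j=0$. Write
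$$P_j=P_{R_j},\quad \Delta=F-F_0,\quad \delta=\|\Delta\|,\quad \delta'=\delta+b,\quad Z_j=R_j+\Delta+D_j,\quad \bar W=\sum_jw_jW_j .$$
From (2),
$$t\le c_1L,\qquad ht\le\sqrt{\mu h},\qquad tb^2\le\eta,\qquad \mu/t=\eta/c_1. \tag{6}$$

**Lemma A.1 (Mean).** *For $\omega>0$, we have $\mathbb EU_\omega=\sum_jw_je^{\mathrm i\omega Z_j}$. The matrix $B_\omega=\omega^{-1}\sum_jw_j\sin(\omega R_j)$ satisfies*
$$\|B_\omega\|\le\mu/\omega,\qquad \|\mathbb ET_\omega-\Delta-B_\omega\|\le4\sqrt\mu\,\delta'+\omega\delta'^2/2 .$$

*Proof.* The law of $W_j+\mathrm iW_j'$ is unchanged by multiplication by a unit complex number $\zeta$. The map $\zeta\mapsto\exp[\mathrm i\omega\{Z_j+\zeta(W_j+\mathrm iW_j')\}]$ is entire, so its average over $|\zeta|=1$ is $e^{\mathrm i\omega Z_j}$. Taking expectations, which exist by (4), proves the first claim. The bound on $B_\omega$ follows from $-P_j\preceq\sin(\omega R_j)\preceq P_j$.

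Duhamel's formula gives
$$e^{\mathrm i\omega Z_j}=e^{\mathrm i\omega R_j}+\mathrm i\int_0^\omega e^{\mathrm i(\omega-s)R_j}(\Delta+D_j)e^{\mathrm isZ_j}\,ds .$$
In particular $\|e^{\mathrm isZ_j}-e^{\mathrm isR_j}\|\le s\delta'$. Replacing $Z_j$ by $R_j$ in the integral therefore costs at most $\omega^2\delta'^2/2$.

The matrix $e^{\mathrm isR_j}-I$ has norm at most $2$ and is unchanged by multiplication by $P_j$ on either side. So the new integrand equals $\Delta+D_j+P_jX_j+X_j'P_j$ for some $\|X_j\|,\|X_j'\|\le2\delta'$. By Cauchy–Schwarz, $\|\sum_jw_jP_jX_j\|\le2\sqrt\mu\,\delta'$, and the same holds for the other term. Average over $j$, take imaginary parts and divide by $\omega$. ∎

**Lemma A.2 (Fluctuations).**

*(i) Let $\Pi$ be a fixed projector of rank $k$. With probability at least $1-2e^{-k}$,*
$$\|\Pi(U_\omega-\mathbb EU_\omega)\Pi\|\le C\omega h\sqrt{k/n}\,\exp(C\omega+4\omega^2k/n).$$

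*(ii) If $\omega\le1$, then with probability at least $1-e^{-n}$,*
$$\|T_\omega-\mathbb ET_\omega-\bar W\|\le Ch(\omega+\omega\delta'+\sqrt\mu).$$

*Proof.* Let $\Xi_j=\mathrm i\omega(Z_j+W_j)-\omega W_j'$. Its Hermitian part is $-\omega W_j'$, so $\|e^{s\Xi_j}\|\le e^{s\omega\|W_j'\|}$ for $s\ge0$, whatever the size of $Z_j$.

Fix a real unit vector $x$. For a perturbation $(\dot W_j,\dot W_j')$ of the noise, put $\dot V_j=\mathrm i\dot W_j-\dot W_j'$. The corresponding derivative of $x^\top U_\omega x/\omega$ is
$$\sum_jw_j\int_0^1x^\top e^{(1-s)\Xi_j}\dot V_je^{s\Xi_j}x\,ds. \tag{7}$$

Suppose a real function $f$ has derivative bounded by $\sum_jw_j\Gamma_j\|\dot V_j\|_F$. In standardized Gaussian coordinates, $|\nabla f|^2\le(2/n)\sum_jw_j^2\Gamma_j^2$. By (5), Minkowski's inequality and $w_j\le h^2$,
$$\|f-\mathbb Ef\|_{L^q}\le Ch\sqrt{q/n}\,\Bigl(\sum_jw_j\|\Gamma_j\|_{L^q}^2\Bigr)^{1/2}. \tag{8}$$
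The norm of a real symmetric form in dimension $k$ is at most twice its largest absolute value on a net of $9^k$ unit vectors. Apply Markov's inequality with $q=4k$ on this net. The norm is then at most $2e$ times the largest right side of (8), except with probability $9^ke^{-4k}\le e^{-k}$.

For (i), treat the real and imaginary parts separately. By (7) we may take $\Gamma_j=e^{\omega\|W_j'\|}$. By (4), its $L^{4k}$ norm is at most $\exp(C\omega+4\omega^2k/n)$.

For (ii), take $f=x^\top(T_\omega-\bar W)x$. Its derivative is the imaginary part of (7) with $x^\top\dot V_jx$ subtracted from the integrand. Comparing $e^{s\Xi_j}$ with $e^{\mathrm is\omega R_j}$ by Duhamel's formula gives, for $s\le1$,
$$\|e^{s\Xi_j}x-x\|\le\omega(\delta'+\|W_j\|+\|W_j'\|)e^{\|W_j'\|}+2\|P_jx\|.$$
Since $\Xi_j^\top=\Xi_j$, we may take $\Gamma_j$ to be $2e^{\|W_j'\|}$ times this bound. By (4), $\|\Gamma_j\|_{L^{4n}}\le C(\omega+\omega\delta'+\|P_jx\|)$. The claim follows from $\sum_jw_j\|P_jx\|^2\le\mu$. ∎

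**Lemma A.3 (One update).** *There is an absolute constant $C_1\ge1$, not depending on $c_0$, such that with probability at least $1-Ce^{-r}$,*
$$\|\bar W\|\le C_1h,\qquad \|F_1-F-\bar W\|\le C_1(\eta+\sqrt\mu\,\delta+t\delta^2).$$

*Proof.* The first bound follows from (4). By (6), it suffices to prove the second with $\delta'$ in place of $\delta$. If $t\le1$, this follows from Lemmas A.1 and A.2(ii) and (6).

Suppose $t>1$. Then (6) gives $h\le\sqrt{\mu h}\le\eta$. Lemma A.2(i) with $k=n$ gives
$$\|T_1-\mathbb ET_1\|+\|H-\mathbb EH\|\le Ch .$$
The projector $\Pi$ is independent of $T_t$, and $r/n=e^{1-L}$. If $c_1$ is small, the same lemma gives
$$\|\Pi(T_t-\mathbb ET_t)\Pi\|\le Ch\exp(-L/2+Cc_1L+4L^2e^{1-L})\le Ch. \tag{9}$$

We next bound $B_1-\Pi B_1\Pi$. It vanishes if $r=n$, so assume $n>r\ge d/h$. Put $H_0=\sum_jw_j(I-\cos R_j)$. For symmetric $Z$ and real $x$, we have $2x^\top(I-\cos Z)x=\|(e^{\mathrm iZ}-I)x\|^2$. Together with $\|e^{\mathrm iZ_j}-e^{\mathrm iR_j}\|\le\delta'$, this yields
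$$\mathbb EH\preceq2H_0+\delta'^2I,\qquad H_0\preceq2\,\mathbb EH+\delta'^2I .$$
Since $H_0\succeq0$ and $\operatorname{tr}H_0\le2d$, its $(r+1)$-st largest eigenvalue is at most $2h$. The $(r+1)$-st largest eigenvalue of $H$ is thus at most $Ch+\delta'^2$. Hence every unit $x$ with $\Pi x=0$ has $x^\top H_0x\le C(h+\delta'^2)$.

For such an $x$ and any unit $y$, the inequality $\sin^2\le2(1-\cos)$ gives
$$|y^\top B_1x|\le\sum_jw_j\|P_jy\|\,\|\sin(R_j)x\|\le\sqrt{2\mu\,x^\top H_0x}.$$
Therefore
$$\|B_1-\Pi B_1\Pi\|\le2\|B_1(I-\Pi)\|\le C(\sqrt{\mu h}+\sqrt\mu\,\delta'). \tag{10}$$

Finally,
$$F_1-F=(T_1-\Delta)-\Pi(T_1-\Delta)\Pi+\Pi(T_t-\Delta)\Pi .$$
By Lemma A.1 and the fluctuation bounds, this is within $C(h+\sqrt\mu\,\delta'+t\delta'^2)$ of $B_1-\Pi B_1\Pi+\Pi B_t\Pi$. Now use (10), $\|B_t\|\le\eta/c_1$ and $\|\bar W\|\le C\eta$. ∎

*Proof of Proposition 3.1.* Rescale so that $\varsigma=1$. Move $\sum_jw_jD_j$ into $F$. The centered perturbations have norm at most $2b$, and now $\|F\|\le2^Jh$.

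In round $a$, all matrices are divided by $2^a\ge2$. The perturbations then have norm at most $b$, and the projectors $P_j$ are unchanged. The pilot is independent of that round's data. So the bounds of Lemma A.3 hold in every round, except with probability $CJe^{-r}$.

Put $\epsilon=h+\eta$. By (6), $t\epsilon\le2\sqrt\mu$. If a round starts with $\delta\le8C_1\epsilon$ in its own units, then
$$\sqrt\mu\,\delta+t\delta^2\le8C_1(1+16C_1)\sqrt\mu\,\epsilon\le\epsilon, \tag{11}$$
provided $c_0$ is small. The round thus ends with error at most $2C_1\epsilon$, which is $4C_1\epsilon$ in the units of the next round. The first round starts with $\delta\le h$, so (11) holds throughout.

In the last round, $\hat B-\sum_jw_jR_j=-(F^{(1)}-F-2\bar W)$. By Lemma A.3 and (11), its norm is at most $C(\eta+\sqrt\mu\,\epsilon)$. This is at most $C\eta$, because $\sqrt\mu\,h\le\sqrt{\mu h}$. ∎

### A.2 Section 4 proofs (Consistency)

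**Lemma A.4 (Parallel sum).** *Under Assumption 1(b), suppose that symmetric matrices $\tilde F_k$ satisfy $\|\tilde F_k-S-Q_k\|\le\rho$ for $k=1,2$. Then*
$$\|2\tilde F_1(\tilde F_1+\tilde F_2-\mathrm i\rho I)^{-1}\tilde F_2-S\|\le C\rho .$$

*Proof.* Let $X$ be the concatenated basis matrix, so that $\|X\|\le\sqrt3$ and $\|X^\dagger\|\le\kappa$. Put $\Sigma=2S+Q_1+Q_2$ and
$$\Omega_1=X\operatorname{diag}(I/2,I,0)X^\dagger,\qquad \Omega_2=X\operatorname{diag}(I/2,0,I)X^\dagger .$$
Then $\Omega_1\Sigma=S+Q_1$, $\Sigma\Omega_2^\top=S+Q_2$ and $\Omega_1\Sigma\Omega_2^\top=S/2$.

The matrix $\tilde\Sigma=\tilde F_1+\tilde F_2-\mathrm i\rho I$ has $\|\tilde\Sigma-\Sigma\|\le3\rho$ and $\|\tilde\Sigma^{-1}\|\le1/\rho$. So $\tilde F_1=\Omega_1\tilde\Sigma+N_1$ and $\tilde F_2=\tilde\Sigma\Omega_2^\top+N_2$, with $\|N_1\|,\|N_2\|\le C\rho$. The claim follows from
$$\tilde F_1\tilde\Sigma^{-1}\tilde F_2=\Omega_1\tilde\Sigma\Omega_2^\top+\Omega_1N_2+N_1\Omega_2^\top+N_1\tilde\Sigma^{-1}N_2 .\qquad∎$$

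*Proof of Theorem 4.1.* We use (4) for each $E_{k\ell}$, for $\bar E$, and for the noise in each $\bar A_k$ and $\bar A_k'$. We use Proposition 3.1 at most $K+2$ times. In each use, $h$ and $h\varsigma$ are at least $M^{-1/2}$, so the conditions on $r$ and $J$ hold. A union bound gives the stated probability.

**Stage I.** Proposition 3.1 gives $\|\hat B_k-\bar R_k\|\le C\beta$. Hence $\tilde F_k$ and $\bar A_k'-\hat B_k$ are both within $C\varepsilon_Q$ of $S+Q_k$. Also $\|\tilde R_{k\ell}-R_{k\ell}\|\le C$.

**Stage II, case (a).** Condition on the copies $A'_{k\ell}$ and on the $\hat B_k$. These are independent of the $A''_{k\ell}$.

The inputs for $\hat B_R$ observe $R_{k\ell}$ plus a fixed perturbation of norm at most $C'\varepsilon_Q$. The overlap over all layers is at most $\mu$ by convexity. Since $M\le\kappa^2m^2$,
$$\|\hat B_R-\bar R\|\lesssim\sqrt\mu\,M^{-1/4}+\frac\mu L+\sqrt\mu\,\varepsilon_Q\lesssim\sqrt\mu\,M^{-1/4}+\frac\mu L+\chi .$$

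The inputs for $\hat B_Q$ observe $S+Q_k+(\bar R_k-\hat B_k)$, and here $h^2\le\kappa/K$. With $\bar Q=\sum_k(m_k/M)Q_k$,
$$\|\hat B_Q-\bar Q\|\lesssim\frac1{\sqrt m}\Bigl(\sqrt\nu\,K^{-1/4}+\frac\nu L\Bigr)+\sqrt\nu\,\beta\lesssim\sqrt{\bar\mu}\,M^{-1/4}+\frac{\bar\mu}L+\chi .$$
Since $\tilde S-S=\bar E+(\bar R-\hat B_R)+(\bar Q-\hat B_Q)$, we get $\|\tilde S-S\|\le C\varepsilon_S$.

**Stage II, case (b).** Here $\varepsilon_S\asymp\varepsilon_Q$, and Lemma A.4 gives the same conclusion.

**Thresholding.** In both cases $\varepsilon_S\lesssim\varepsilon_Q$, so $\|\tilde Q_k-Q_k\|\le C\varepsilon_Q$. Thus every preliminary estimate has $\|\tilde Z-Z\|\le\rho:=C''\varepsilon_Z$, and $\|\hat Z-Z\|\le2\rho$.

By Weyl's inequality, $\tilde Z$ has no more eigenvalues above $\rho$ than $Z$ has positive eigenvalues. The analogous statement holds below $-\rho$. This proves the claim about signs. It also gives $\operatorname{rank}(\hat Z-Z)\le2\operatorname{rank}Z$, which yields the Frobenius bound. ∎

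*Proof of Proposition 4.1.* Use Algorithm 2 with $r=\lceil\sqrt n\rceil\ge d\sqrt M$ and the new value of $L$. Algorithm 1 is called only in Stage I, where $b=0$ and $\operatorname{rank}F\le2d$. We modify it in two ways.

First, replace each pilot by its best approximation of rank $2d$. This at most doubles its error, so the hypothesis $\delta\le8C_1\epsilon$ of (11) still holds. Now $\operatorname{rank}Z_j\le5d$.

Second, when $t>1$ we replace $T_t$ by another statistic satisfying (9). This suffices, since (9) was the only use of the relation between $L$ and $r$. The construction is an extrapolation in the style of Turán (1984).

Let $q=10d+1$, $N=\lceil qt\rceil$ and $\omega=t/N\le1/q$. Apply Lemma A.2(i) to each layer separately. Except with probability $2qm_ke^{-r}$, for all $j$ and all integers $0\le a<q$,
$$\bigl\|\Pi\bigl(e^{\mathrm ia\omega(Y_j-F_0)-a\omega W_j'}-e^{\mathrm ia\omega Z_j}\bigr)\Pi\bigr\|\le Cn^{-1/4}.$$
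From a countable dense set of symmetric matrices of rank at most $5d$, let $\hat Z_j$ be the first that satisfies these inequalities in place of $Z_j$, with $2C$ in place of $C$. Set $\hat Z_j=0$ if there is none.

For a real unit $x$ in the range of $\Pi$, put $g(a)=x^\top(e^{\mathrm ia\omega\hat Z_j}-e^{\mathrm ia\omega Z_j})x$. This is a linear combination of $z_1^a,\dots,z_q^a$ for some $|z_l|=1$, and $|g(a)|\le Cn^{-1/4}$ for $a<q$.

The remainder of $z^N$ modulo $\prod_l(z-z_l)$ has Newton form $\sum_{a<q}\gamma_a\prod_{l\le a}(z-z_l)$. Here $\gamma_a$ is the complete symmetric polynomial of degree $N-a$ in $z_1,\dots,z_{a+1}$, so $|\gamma_a|\le\binom Na$. The absolute coefficients of the remainder therefore sum to at most
$$\sum_{a<q}\binom Na2^a\le(2eN/q)^q\le(4et)^q\le L^q\le n^{1/8}.$$
Hence $|g(N)|\le Cn^{-1/8}\le Ch$. So $\hat T_t=t^{-1}\sum_jw_j\sin(t\hat Z_j)$ satisfies $\|\Pi(\hat T_t-\mathbb ET_t)\Pi\|\le Ch$, as required. ∎

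### A.3 Section 4 proofs (Lower bounds)

The main step concerns a single level of the hierarchy. It uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Song et al. (2026) also randomize a nuisance direction to obtain a second-order lower bound. We choose the prior so that the posterior of the hidden directions is Gaussian up to an exponentially small error.

**Lemma A.5.** *Let $d\sqrt p\le n$, $n\ge C$ and $0<x\le1$. Observe $Y_j=F+R_j+W_j$ for $j\le p$, with the indices partitioned into blocks of size at least $\sqrt p/\kappa$. Consider parameters such that:*

- *$\operatorname{rank}F\le1$ and $\operatorname{rank}R_j\le d$;*
- *$\|F\|\le1$ and $\|R_j\|\le1$;*
- *in each block, the average of the $P_{R_j}$ has norm at most $x$.*

*For every estimator $\hat F$, some such parameter has $\mathbb P\{\|\hat F-F\|\ge c\psi_{L_*}(p,x)\}\ge1/3$.*

*Proof.* It suffices to treat the three terms of $\psi_{L_*}$ separately. Fix a set $\mathcal V$ of at least $e^{c_2n}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. The matrices $vv^\top$, $v\in\mathcal V$, are $1/2$-separated in operator norm.

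**Step 1: the first term.** Take $R_j=0$ and $F=c_3p^{-1/2}vv^\top$ with $v\in\mathcal V$. The Kullback–Leibler (KL) divergence to pure noise is at most $c_3^2n/2$. For small $c_3$, Fano's inequality gives the term $p^{-1/2}$.

If $x\lesssim p^{-1/2}$, this term dominates. So assume from now on that $x\ge256(16\kappa+4)p^{-1/2}$.

**Step 2: a prior.** Let $V$ be a symmetric matrix with density proportional to $e^{-n\|V\|_F^2}$. Its diagonal and off-diagonal variances are $1/(2n)$ and $1/(4n)$. It satisfies $\mathbb P(\|V\|>2)\le2e^{-n}$ (Davidson and Szarek, 2001, Theorem II.11). A standard noise matrix is a sum $V+V'+V''$ of independent matrices. Here $V'$ is a copy of $V$, and $V''$ is Gaussian with zero diagonal and off-diagonal variance $1/(2n)$.

Fix $k\le d\wedge C\log n$ and numbers $|\lambda_i|\le1/24$ for $i\le k$. For symmetric $X$ and $G=[g_1,\dots,g_k]\in\mathbb R^{n\times k}$, let $\mathbb Q$ be the law with density proportional to
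$$\mathbf 1\{\|X\|\le3\}\exp\Bigl(-n\|X\|_F^2-\frac n2\sum_ig_i^\top(I-4\lambda_iX)g_i\Bigr).$$
Its conditional laws can be read off directly.

- Given $X$, the $g_i$ are independent $\mathcal N(0,n^{-1}(I-4\lambda_iX)^{-1})$. These covariances lie between $2I/(3n)$ and $2I/n$.
- Given $G$, the matrix $X$ is distributed as $\sum_i\lambda_ig_ig_i^\top+V$, conditioned on having norm at most $3$.

Let $\pi$ be the marginal law of $G$.

Any matrix with $k'$ independent centered Gaussian columns of covariance at most $2I/n$ has norm at most
$$\sqrt2\,\bigl(2+\sqrt{k'/n}\bigr) \tag{12}$$
with probability at least $1-e^{-n/2}$. Indeed, by Jensen's inequality its expected norm is at most that for independent $\mathcal N(0,2/n)$ entries, and Gaussian concentration applies.

So $\|G\|^2\le18$ except with probability $e^{-n/2}$, and then $\|\sum_i\lambda_ig_ig_i^\top\|\le1$. Consequently, if $G\sim\pi$ and $X=\sum_i\lambda_ig_ig_i^\top+V$ without conditioning, the law of $(X,G)$ is within $3e^{-n/2}$ of $\mathbb Q$ in total variation.

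Take a unit vector $v$ and $a\in\mathbb R^k$ with $\|a\|^2\le x/256$. Draw $G\sim\pi$ independently in each layer, and set
$$R=\sum_i\lambda_i(g_i+a_iv)(g_i+a_iv)^\top,\qquad F=-\Bigl(\sum_i\lambda_ia_i^2\Bigr)vv^\top. \tag{13}$$

**Step 3: the constraints.** Work under $\mathbb Q$, conditionally on the matrices $X$. For a fixed unit $z\in\mathbb R^k$, a chi-square tail bound gives $\|Gz\|\ge1/2$ except with probability $e^{-cn}$. A $1/20$-net has at most $41^k$ points, and $\|G\|^2\le18$ with high probability. So the smallest singular value of $G$ is at least $1/4$, except with probability $Ce^{-cn}$.

On this event $\|R\|\le1$, and $G+va^\top$ has smallest singular value at least $1/8$. Thus
$$P_R\preceq64(G+va^\top)(G+va^\top)^\top\preceq128\,(GG^\top+\|a\|^2vv^\top).$$
Apply (12) to the concatenated matrices $G$ of a block of size $p'$. The overlap of that block is at most
$$128\Bigl(\frac{16}{p'}+\frac{4k}n+\frac x{256}\Bigr)\le x,$$
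since $1/p'\le\kappa p^{-1/2}$ and $k/n\le p^{-1/2}$. Hence (13) meets all constraints, except with prior probability $Cpe^{-cn}$.

**Step 4: a divergence bound.** Each layer can be written as $Y=X+X'+V''$, where
$$X'=vy^\top+yv^\top+V',\qquad y=\sum_i\lambda_ia_ig_i .$$
Reveal $(X,X')$ to the estimator, which can only help it. Replace the law of $(X,G)$ by $\mathbb Q$ in every layer. By Steps 2 and 3, the total loss in probability is $Cpe^{-cn}=o(1)$, since $p\le n^2$.

Given $X$, the vector $y$ is now $\mathcal N(0,\Sigma_a/n)$, with
$$\Sigma_a=\sum_ia_i^2\lambda_i^2(I-4\lambda_iX)^{-1}.$$
Let $\mathcal Ly=vy^\top+yv^\top$. This map has norm $2$ into the symmetric matrices with Frobenius norm. Given $X$, the matrix $X'$ is centered Gaussian with covariance $(2n)^{-1}(\mathrm{Id}+2\mathcal L\Sigma_a\mathcal L^*)$.

For centered Gaussians with covariances $\Gamma,\Gamma'\succeq I$, the sum of the two KL divergences is
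$$\tfrac12\operatorname{tr}\{\Gamma'^{-1}(\Gamma-\Gamma')\Gamma^{-1}(\Gamma-\Gamma')\}\le\tfrac12\|\Gamma-\Gamma'\|_F^2 .$$
The law of $X$ does not depend on $(a,v)$. So the divergence between $(a,v)$ and $(a',v)$, over all $p$ layers, is at most
$$32\,np\,\sup_{\|X\|\le3}\|\Sigma_a-\Sigma_{a'}\|^2. \tag{14}$$

**Step 5: the second term.** Take $k=1$, $a^2=x/256$ and $\lambda_1=c_3x^{-1/2}p^{-1/4}$, with $c_3\le1/24$. Let $v$ range over $\mathcal V$. The law for $a'=0$ does not depend on $v$, and by (14) the divergence to it is at most $c_3^4n$.

For small $c_3$, Fano's inequality shows that any guess of $v$ fails with average probability at least $1/2$. The matrices $F$ are separated by $\lambda_1a^2/2=c\,x^{1/2}p^{-1/4}$, which gives the second term.

**Step 6: the third term.** Suppose $d\ge2$, and let $N$ attain the minimum defining $L_*$. Then $N\le C\log n$. The interpolation formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $N$ satisfies
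$$T'(0)=\sum_{i=1}^{2N}\xi_iT(\theta_i),\qquad \theta_i=\frac{(2i-1)\pi}{2N},\qquad \xi_i=\frac{(-1)^{i+1}}{4N\sin^2(\theta_i/2)},$$
and that $\sum_i|\xi_i|=N$. Hence $\sum_i\xi_i\sin^l\theta_i$ equals $1$ for $l=1$, and $0$ for $2\le l\le N$.

Fix $v$. Take $k=2N$, $\lambda=n^{-3/(2N)}$ and
$$\lambda_i=\frac{\lambda\sin\theta_i}{24},\qquad (a_i^\pm)^2=\frac x{256N}\max(\pm\xi_i,0).$$
The two matrices $F$ in (13) are at distance $x\lambda/(6144N)=x/(6144L_*)$. Expanding the inverses gives
$$\Sigma_{a^+}-\Sigma_{a^-}=\frac x{256N}\sum_{l\ge N-1}(4X)^l\sum_i\xi_i\lambda_i^{l+2},$$
because all earlier terms vanish. The norm of this difference is at most
$$\frac1{256}\sum_{l\ge N-1}12^l(\lambda/24)^{l+2}\le10^{-4}\lambda^N .$$
Since $np\lambda^{2N}\le1$, the divergence (14) is below $10^{-6}$. By Pinsker's inequality, every test between the two hypotheses has average error at least $0.49$. This gives the third term. ∎

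*Proof of Theorem 4.2.* We apply Lemma A.5 in three ways, setting all unmentioned components to zero.

1. Take $Q_1=F$ and use the individual components of group 1, with $p=m_1$ and $x=\mu$. This gives the bound for $Q_1$.
2. Take $S=F$ and use all individual components, with $p=M$ and $x=\mu$. The groups serve as blocks, since $m\ge\sqrt M/\kappa$. This gives $c\psi_{L_*}(M,\mu)$ for $S$. In case (b), this already has order $\varepsilon_S^*$.
3. In case (a), let $S$ and the $Q_k$ be $(\kappa m)^{-1/2}$ times the matrices $F$ and $R_j$ of the lemma, with $p=K$ and $x=\nu/\kappa$. The weighted overlap is at most $\nu$. The group means are sufficient, and they can be simulated from observations at level $(\kappa m)^{-1/2}$. This gives $cm^{-1/2}\psi_{L_*}(K,\nu)$ for $S$.

The bound for $S$ in case (a) follows from
$$\psi_{L_*}(M,\mu)+m^{-1/2}\psi_{L_*}(K,\nu)\asymp\psi_{L_*}(M,\bar\mu).$$
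For $R_{11}$, apply Step 1 with $p=1$ to $R_{11}=c_3vv^\top$. ∎

*Proof of Corollaries 4.1 and 4.2.* For Corollary 4.1, take $r=\lceil n^{1-\alpha}\rceil$, so that $L\asymp L_*\asymp\log n$. The two theorems then match, apart from $\chi$. We have
$$\chi\le\mu m^{-1/4}+\sqrt{\mu\bar\mu}\le2\bar\mu ,$$
so the gap is at most a factor $\log n$. If $\mu\lesssim M^{-1/2}$, the middle expression is $O(\psi_L(M,\bar\mu))$. If $\mu+\nu\lesssim K^{-1/2}$, then $\chi\lesssim\sqrt\mu\,M^{-1/4}$ directly.

For Corollary 4.2, take $r=n$. Theorem 4.1 gives $\varepsilon_Q\lesssim m^{-1/2}+\mu$ and $\varepsilon_S\lesssim M^{-1/2}+\bar\mu$. Theorem 4.2 gives $\varepsilon_Q^*\ge\sqrt\mu\,m^{-1/4}$ and $\varepsilon_S^*\ge\sqrt{\bar\mu}\,M^{-1/4}$. Finally, $\bar\mu\lesssim M^{-1/2}$ holds exactly when $\mu\lesssim M^{-1/2}$ and $\nu\lesssim K^{-1/2}$. ∎
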